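# Optimal pair-wise bounds on the mutual information of mixture data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Ashok bounded the mutual information between mixture data and a class label from below by pair-wise Chernoff divergences and from above by pair-wise Kullback–Leibler (KL) divergences. We determine the best bounds that these divergences can give. Our upper bound is the least one that is a function of the KL matrix. Our lower bound is the greatest one that is a monotone function of the Chernoff matrix. Both are given by convex programs, are at least as tight as the earlier pair for every mixture, and can be approximated in polynomial time for any fixed number of classes. We give Gaussian and Poisson mixtures on which an earlier bound is trivial and the new one is asymptotically exact. We also prove that the problem becomes NP-hard if the number of classes is unbounded or if monotonicity is dropped.

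## I. Introduction

### A. Motivation

The mutual information $I(x;C)$ measures how much an observation $x$ reveals about its class $C$. When each class is a mixture, $I(x;C)$ is an integral over the whole data space and rarely has a closed form. Divergences between two components are much easier to obtain, and for Gaussian or Poisson components they are explicit in any dimension.

Ding and Ashok [1] used such divergences to bound $I(x;C)$ on both sides. When their bounds are far apart, the cause may be that pair-wise divergences say too little, or it may be slack in the inequalities applied to them. This paper removes the slack.

### B. Problem Statement and Contributions

The data are generated by choosing a component $i\in\{1,\dots,N\}$ with probability $w_i>0$ and sampling $x$ from a density $p_i$. The label is $C=c(i)\in\{1,\dots,\Pi\}$. We write $\{c\}$ for the nonempty set of components in class $c$, and $P_c$ for its weight.

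The weights and labels are fixed. A *model* is a tuple $p=(p_1,\dots,p_N)$ of densities on a common space. Finite alphabets are allowed, since they can be represented by piecewise constant densities on the line. Information is measured in nats.

Let $C_\alpha(p_i\|p_j)=-\ln\int p_i^\alpha p_j^{1-\alpha}$, with $0<\alpha<1$. The main result of [1] is $I_{\rm lb}\le I(x;C)\le I_{\rm ub}$, where

$$
I_{\rm lb}=-\sum_cP_c\ln\sum_{c'}P_{c'}\min(1,Q_{cc'}),\qquad
Q_{cc'}=\sum_{i\in\{c\},\,j\in\{c'\}}\Big(\frac{w_i}{P_c}\Big)^{\alpha}\Big(\frac{w_j}{P_{c'}}\Big)^{1-\alpha}e^{-C_\alpha(p_i\|p_j)},
\tag{1}
$$

$$
I_{\rm ub}=H(C)-\sum_{m}\sum_c\phi_{m,c}\ln\frac{\sum_{c'}\phi_{m,c'}\,e^{-\mathrm{KL}(p_{m_c}\|p_{m_{c'}})}}{\phi_{m,c}}.
\tag{2}
$$

Here $m$ ranges over *batches*, which consist of one component $m_c$ from each class. The parameters $\phi_{m,c}\ge0$ satisfy $\sum_{m:\,m_{c(i)}=i}\phi_{m,c(i)}=w_i$.

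From the same divergences we construct bounds $L$ and $U$ with

$$I_{\rm lb}\le L\le I(x;C)\le U\le I_{\rm ub}$$

for every model and every $\phi$. We prove that $L$ and $U$ are optimal, and we determine when they can be computed efficiently. For two classes, each outer gap can be arbitrarily close to the whole range $\ln2$.

### C. Related works

With one component per class, (1) and (2) are the bounds of Kolchinsky and Tracey [2]. The lower bound goes back to Haussler and Opper [3], and the splitting of weights in (2) follows Hershey and Olsen [4]. Other bounds on mixture entropy use different inputs: the total variation between a component and the rest of the mixture [5], partitions of the real line [6], or inner products of densities [7]. We make no general comparison with those.

Sharp inequalities between divergences of *two* distributions were obtained by convexity arguments of Harremoës and Vajda [8] and of Guntuboyina, Saha and Schiebinger [9]. Our problem couples all $N$ distributions, and the same convexity is applied after a structural reduction. Körner's graph entropy [10] is the special case of $L$ with one component per class in which each pair is either disjoint or unconstrained.

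For the upper bound we replace the observation by a report of its posterior. This device is standard in information acquisition. Pomatto, Strack and Tamuz [11] use it with costs linear in pair-wise KL divergences, and Lemma 1 below is essentially their Lemma 2. Quantizing posteriors is also familiar from polar coding [12].

One of our hardness proofs adapts the Motzkin–Straus theorem [13] in the entropic form of Chao and Yu [14]. Bruno and Vaccaro [15] used these tools in their work on the hardness of the information bottleneck and the privacy funnel.

## II. Main Results

For a nonnegative vector $q$ with sum $|q|$, put $\eta(q)=\sum_cq_c\ln(|q|/q_c)$, where zero entries contribute zero. This function is nonnegative, concave and homogeneous of degree one. It is therefore superadditive and nondecreasing. With $q_c(x)=\sum_{i\in\{c\}}w_ip_i(x)$,

$$I(x;C)=H(C)-H(C|x),\qquad H(C|x)=\int\eta(q(x)).$$

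We use the standard inequalities [16]

$$2\ln2\,\min(a,b)\le\eta(a,b)\le2\ln2\,\sqrt{ab}.\tag{3}$$

### A. Pair-wise distances

An *overlap function* is a continuous, concave, degree-one homogeneous function $f:[0,\infty)^2\to[0,\infty)$ that vanishes on both axes. Like $\eta$, it is nondecreasing. Fix one such function $f_{ij}$ for each ordered pair $i\ne j$, and define

$$A_{ij}(p)=\int f_{ij}(w_ip_i,w_jp_j).$$

The *Chernoff overlap* $f(a,b)=a^\alpha b^{1-\alpha}$ gives $A_{ij}=w_i^\alpha w_j^{1-\alpha}e^{-C_\alpha(p_i\|p_j)}$. The case $\alpha=1/2$ is the *Bhattacharyya overlap*. The choices $\min(a,b)$ and $\eta(a,b)$ correspond to weighted total variation and Jensen–Shannon divergences.

For tables $D_{ij}\in[0,\infty]$ and $0\le g_{ij}\le f_{ij}(w_i,w_j)$, define

$$L(g)=\inf\{I(x;C):A_{ij}(p)\le g_{ij}\text{ for all }i\ne j\},$$

$$U(D,g)=\sup\{I(x;C):\mathrm{KL}(p_i\|p_j)\le D_{ij},\ A_{ij}(p)\ge g_{ij}\text{ for all }i\ne j\}.$$

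Both range over all models on all spaces. We write $U(D)=U(D,0)$.

A *monotone lower bound* is a function of the matrix $A(p)$ that is at most $I(x;C)$ for every model and is nonincreasing in each entry. For Chernoff overlaps, this says that the bound does not drop when a divergence grows.

### B. Bounds on the mutual information

Let $\mathcal B$ be the set of probability vectors $b\in\mathbb R^N$ with at most one nonzero entry in each class. For $\nu\in\mathbb R^N$ and $\lambda_{ij}\ge0$, put

$$
\underline I(\nu,\lambda)=H(C)-\max_{b\in\mathcal B}\Big[\eta(b)+\sum_i\nu_i(w_i-b_i)+\sum_{i\ne j}\lambda_{ij}\big(g_{ij}-f_{ij}(b_i,b_j)\big)\Big].
\tag{4}
$$

**Theorem 1 (lower bound).**

(a) $L(g)=\sup_{\nu,\lambda}\underline I(\nu,\lambda)$. The infimum defining $L(g)$ is attained on a finite alphabet.

(b) If $g=A(p)$, then $L(g)\le I(x;C)$, and every monotone lower bound is at most $L(g)$. In particular, $I_{\rm lb}\le L(g)$ for Chernoff overlaps of order $\alpha$.

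(c) For two classes, Bhattacharyya overlaps and symmetric $g$,

$$
L(g)=H(C)-\inf_{\nu\ge0}\Big[\sum_iw_i\nu_i+\sum_{i\in\{1\},\,j\in\{2\}}g_{ij}\Lambda(\nu_i,\nu_j)\Big],
\tag{5}
$$

where

$$\Lambda(s,t)=\sup_{0<r<1}\frac{\max\{0,\ \eta(r,1-r)-sr-t(1-r)\}}{\sqrt{r(1-r)}}.$$

For the upper bound, fix an integer $K\ge1$. Let $\mathcal K$ be the set of vectors $k$ of $\Pi$ positive integers with sum $K+\Pi-1$. Define

$$
\overline I_K=H(C)-\min_y\sum_i\sum_{k\in\mathcal K}w_i\,y_i(k)\ln\frac K{k_{c(i)}}.
\tag{6}
$$

The minimum is over models $y$ on $\mathcal K$ with $\mathrm{KL}(y_i\|y_j)\le D_{ij}$ and $A_{ij}(y)\ge g_{ij}$. The objective is linear. The feasible set is convex and compact, and it contains the models whose components are all equal.

**Theorem 2 (upper bound).**

(a) For every $K$,

$$U(D,g)\le\overline I_K\le U(D,g)+\ln\Big(1+\frac{\Pi-1}K\Big).$$

(b) For $g=0$, the number $\overline I_K$ is the infimum, over $\lambda_{ij}>0$ and $t_{ij}:\mathcal K\to\mathbb R$, of

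$$
H(C)+\sum_{i\ne j}\lambda_{ij}D_{ij}-\sum_i\min_{k\in\mathcal K}\Big[w_i\ln\frac K{k_{c(i)}}+\sum_{j\ne i}\lambda_{ij}t_{ij}(k)-\sum_{j\ne i}\lambda_{ji}\big(e^{t_{ji}(k)}-1\big)\Big].
\tag{7}
$$

Pairs with $D_{ij}=\infty$ are omitted.

(c) If $D$ is the KL matrix of a model, then $I(x;C)\le U(D)\le I_{\rm ub}$ for every $\phi$. If $D$ is also finite, then $U(D)$ is the supremum of $I(x;C)$ over models whose KL matrix is *exactly* $D$. Hence no valid function of the KL matrix, monotone or not, is smaller than $U(D)$.

Every choice of parameters in (4), (5) or (7) gives a valid bound, so the optimization need not be run to convergence.

**Theorem 3 (computation).** Consider Chernoff overlaps with rational orders, rational weights, and tables with rational entries or, in $D$, the entry $\infty$. Call an algorithm *efficient* if it achieves additive error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

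(a) For each fixed $\Pi$, there are efficient algorithms for $L(g)$ and $U(D)$.

(b) For arbitrary $\Pi$, there is an efficient algorithm for a number $E$ with

$$H(C)-L(g)\le E\le\lceil\log_2\Pi\rceil\,\big(H(C)-L(g)\big).$$

(c) Unless P = NP, none of the following has an efficient algorithm:

1. $L(g)$, when $\Pi$ is part of the input;
2. $U(D)$, when $\Pi$ is part of the input;
3. for $\Pi=2$, the infimum of $I(x;C)$ over models whose Bhattacharyya overlaps are exactly $g$, even when such a model is promised to exist.

The third quantity is the best lower bound when monotonicity is not required. Theorem 3 is proved in the appendices.

*Remark 1.* In [1], the order in (1) is allowed to depend on the outer class $c$. That extension is false. Take equal weights, $p_1=(1,0)$, $p_2=(\tfrac12,\tfrac12)$, $\alpha_1=0.1$ and $\alpha_2=0.9$. The formula gives $-\ln\frac{1+2^{-0.9}}2>0.26$, whereas $I(x;C)=\frac34\ln\frac43<0.22$. The proof in [1] is valid for a common order, which is the version in (1) and the one used in their simulations. Theorem 1(a) allows a different order for every pair.

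*Remark 2.* The "2H" bounds of [1] apply the bounds of [2] to each term of

$$I(x;C)=I(x;Z)-\sum_cP_c\,I(x;Z\,|\,C=c),$$

where $Z$ is the component index. They use within-class divergences in the opposite direction, so $L$ and $U$ need not dominate them directly. Applying Theorems 1 and 2 to each term does dominate them, although the number of classes in that computation is $N$.

### C. Proof of the lower bound

The idea is to enlarge the observation so that only one component of each class remains possible, without changing the posterior of the label.

Take any model with $A(p)\le g$, and draw $x$ from the mixture. Let $r_i$ be the posterior probability of component $i$, and let $\pi_c=\sum_{i\in\{c\}}r_i$. Put $s_i=r_i/\pi_{c(i)}$. If $\pi_c=0$, take $s$ uniform on $\{c\}$, so that $s_i\pi_{c(i)}=r_i$ always holds.

Given $x$, choose one component from each class, independently, with probabilities $s_i$. Let $b\in\mathcal B$ place mass $\pi_c$ on the component chosen in class $c$. Then

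$$\mathbb E\,\eta(b)=H(C|x),\qquad \mathbb E\,b_i=w_i.$$

If $i$ and $j$ share a class, then $f_{ij}(b_i,b_j)=0$. Otherwise, homogeneity and monotonicity give

$$\mathbb E[f_{ij}(b_i,b_j)\,|\,x]=s_is_jf_{ij}(\pi_{c(i)},\pi_{c(j)})=f_{ij}(s_jr_i,s_ir_j)\le f_{ij}(r_i,r_j).$$

Averaging over $x$ gives $\mathbb Ef_{ij}(b_i,b_j)\le A_{ij}(p)\le g_{ij}$. The bracket in (4) therefore has expectation at least $H(C|x)$. Its maximum is no smaller, so $\underline I(\nu,\lambda)\le L(g)$.

For the converse, let $\mathcal Z$ be the convex hull of the vectors

$$\big(\eta(b),\ b,\ (f_{ij}(b_i,b_j))_{i\ne j}\big),\qquad b\in\mathcal B.$$

This set is compact. The bracket in (4) is an affine function of such a vector, and it is also affine in $(\nu,\lambda)$. By the minimax theorem [17],

$$\inf_{\nu,\lambda}\max_{b\in\mathcal B}[\,\cdots]=\max\{h:(h,w,a)\in\mathcal Z\text{ for some }a\le g\}.$$

The set on the right is nonempty, as one sees by averaging the unit vectors with weights $w_i$.

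Write a maximizing point as a finite convex combination of vectors $b^x\in\mathcal B$ with coefficients $\gamma_x$. Define $p_i^*(x)=\gamma_xb_i^x/w_i$. This is a model on a finite alphabet with $A(p^*)=a\le g$ and $H(C|x)=h$. Its mutual information equals $\sup\underline I$, which proves (a). Note that components of the same class have disjoint supports in $p^*$.

For (b), let $F$ be a monotone lower bound. Then $F(g)\le F(A(p^*))\le L(g)$. The bound (1) is monotone, because each $Q_{cc'}$ is nondecreasing in the overlaps.

For (c), observe that adding a constant to every $\nu_i$ leaves (4) unchanged. Hence $H(C)-L(g)$ is the infimum of $\sum_i\nu_iw_i+\sum_{i\ne j}\lambda_{ij}g_{ij}$ subject to

$$\eta(b)\le\sum_i\nu_ib_i+\sum_{i\ne j}\lambda_{ij}\sqrt{b_ib_j}\qquad(b\in\mathcal B).$$

At unit vectors this constraint says $\nu\ge0$. At the other vectors it says $\lambda_{ij}+\lambda_{ji}\ge\Lambda(\nu_i,\nu_j)$ for $i\in\{1\}$ and $j\in\{2\}$. By (3), $\Lambda\le2\ln2$ on nonnegative arguments. Choosing the smallest admissible $\lambda$ gives (5). ∎

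### D. Proof of the variational upper bound

Here we coarsen the observation, keeping only a rounded version of the posterior $\pi(x)$ of the label.

Take any model admissible for $U(D,g)$. The integers $\max(1,\lceil K\pi_c\rceil)$ are each at most $K\pi_c+1$, with strict inequality when $\pi_c>0$. Their sum is therefore at most $K+\Pi-1$. Adding any deficit to the first coordinate gives $k(x)\in\mathcal K$ with $k_c(x)\ge K\pi_c(x)$ for all $c$.

Let $y_i$ be the law of $k(x)$ under $p_i$. By data processing, KL divergences do not increase. By Jensen's inequality on each level set of $k$, overlaps do not decrease. Thus $y$ is feasible in (6), and

$$H(C|x)=\mathbb E\ln\frac1{\pi_C(x)}\ge\mathbb E\ln\frac K{k_C(x)}\ge H(C)-\overline I_K.$$

This proves $U(D,g)\le\overline I_K$.

Conversely, a minimizer of (6) is itself an admissible model, with observation $k$. Since $k/(K+\Pi-1)$ is a probability vector, Gibbs' inequality gives

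$$H(C|k)\le\mathbb E\ln\frac{K+\Pi-1}{k_C}=H(C)-\overline I_K+\ln\Big(1+\frac{\Pi-1}K\Big).$$

This proves (a).

For (b), use the representation [18]

$$\mathrm{KL}(y_i\|y_j)=\sup_t\sum_k\big[y_i(k)t(k)-y_j(k)(e^{t(k)}-1)\big].$$

Add to the objective of (6) the terms

$$\sum_{i\ne j}\lambda_{ij}\Big(\sum_k\big[y_i(k)t_{ij}(k)-y_j(k)(e^{t_{ij}(k)}-1)\big]-D_{ij}\Big).$$

The supremum of the result over $(\lambda,t)$ equals the objective when $y$ is feasible, and is infinite otherwise. The result is linear in $y$, which ranges over a product of simplices. It is concave in the variables $(\lambda_{ij},\lambda_{ij}t_{ij})$, because the perspective of the exponential is convex. The minimax theorem [17] lets us minimize over $y$ first, and this gives (7).

The inequality $U(D)\le I_{\rm ub}$ in (c) holds because (2) is valid for every model and nondecreasing in each divergence. The remaining claim needs a lemma.

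**Lemma 1** (cf. [11, Lemma 2]). Every finite matrix with zero diagonal and positive off-diagonal entries is the KL matrix of a model on a finite alphabet.

*Proof.* Consider the KL matrices of strictly positive models on finite alphabets. They include zero. They are closed under sums, by taking products of models, and under convex combinations, by taking disjoint unions of alphabets. Hence they form a convex cone.

Give component $i$ the Bernoulli parameter $t$, component $j$ the parameter $e^{-1/t}$, and all others the parameter $t^2$. As $t\to0$, the entry $(i,j)$ tends to one and all other entries tend to zero. The closure of the cone is therefore the whole nonnegative orthant. A convex set in finite dimensions contains the interior of its closure. ∎

Now let $D$ be a finite KL matrix. The relation $D_{ij}=0$ is an equivalence relation, and equivalent indices have equal rows and columns. By (a), there is a finite model $y$ whose KL matrix $D'$ satisfies $D'\le D$ and whose mutual information is at least $U(D)-\varepsilon$. Equivalent indices have equal components in $y$.

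For $0<\delta<1$, the matrix $D''=(D-(1-\delta)D')/\delta$ is positive between inequivalent indices. Lemma 1, applied to one index from each equivalence class, gives a model $y''$ with KL matrix $D''$.

Place $y$ and $y''$ on disjoint alphabets, and consider the components $(1-\delta)y_i+\delta y_i''$. Their KL matrix is exactly $D$. The choice of alphabet is observed and is independent of $C$, so their mutual information is at least $(1-\delta)(U(D)-\varepsilon)$. Letting $\delta,\varepsilon\to0$ proves (c). ∎

## III. Numerical examples

The examples below are evaluated analytically and involve no sampling. The first two use only the divergences that appear in (1) and (2).

*Scenario 1: a small shared cluster.* Take two classes, each with $n=\ell^2$ Gaussian components of weight $1/(2n)$ and identity covariance. In each class, $\ell$ centers lie at the origin. The other $n-\ell$ centers form a regular simplex with squared edge length $2\ln n$. Let the two simplices move away from the origin and from each other.

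For every $\alpha$ we have $Q_{12},Q_{21}\ge\ell^2/n=1$, so $I_{\rm lb}=0$. In (5), choose $\nu_i=\ln2$ at the origin and $\nu_i=0$ elsewhere. Since $\Lambda(\ln2,\ln2)=0$ and all other cross-class overlaps tend to zero,

$$L\ge(1-1/\ell)\ln2-o(1).$$

The components at the origin alone give $H(C|x)\ge(\ln2)/\ell$, so $L$ is asymptotically exact. With 100 components per class, the old bound is 0 bits, while the new bound and the true value tend to 0.9 bits.

The 2H lower bound does not help here. Each simplex component contributes a ratio of at least $(n-\ell)n^{-1/4}/2$ inside its logarithm, and each remaining component contributes a ratio of at least one. That bound is consequently negative for $\ell\ge4$.

*Scenario 2: faint sources.* Let $x$ consist of two independent Poisson counts, and put $s=e^{-1/t^2}$ for small $t>0$. Class 1 has a bright component with means $(t,s)$, and class 2 has one with means $(s,t)$. Each has weight $(1-t)/2$. Each class also has a dark component with means $(s,s)$ and weight $t/2$.

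The divergence from a bright component to any other is at least $\Delta=t\ln(t/s)-t$, which tends to infinity as $t\to0$. In (2), apply $\ln(1+u)\le u$ to the bright terms and the log-sum inequality to the dark terms. For every $\phi$, this gives

$$I_{\rm ub}\ge\ln2-e^{-\Delta}-t\ln(1+1/t)\longrightarrow\ln2.$$

On the other hand, the two dark components have divergence zero, and the divergence from a dark component to a bright one is at most $t$. By Pinsker's inequality, in every model obeying these limits the two class distributions are within total variation $\sqrt{2t}$. Then (3) gives

$$U(D)\le\sqrt{2t}\,\ln2\longrightarrow0.$$

*Scenario 3: low noise.* Take $f_{ij}=\eta$ and $g=A(p)$. The usual two-component and union estimates carry over to the optimal bounds:

$$
\max_M\sum_{\{i,j\}\in M}g_{ij}\le H(C)-U(D,g)\le H(C|x)\le H(C)-L(g)\le\sum_{i<j,\ c(i)\ne c(j)}g_{ij}.
\tag{8}
$$

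Here $M$ ranges over matchings of cross-class pairs. The first inequality is superadditivity of $\eta$. The last follows from $\ln(1+\sum_j u_j)\le\sum_j\ln(1+u_j)$, which gives $\eta(b)\le\sum_{i<j}\eta(b_i,b_j)$, applied to the model $p^*$. All pairs can be partitioned into at most $N$ matchings, so the two ends of (8) are within a factor $N$.

Now let the components be Gaussian with covariance $\sigma^2$ times the identity. Let $d_{ij}$ be the distance between centers, and suppose that the least cross-class distance $d>0$ is attained by a single pair. By (3), cross-class overlaps satisfy $\ln g_{ij}\sim-d_{ij}^2/(8\sigma^2)$ as $\sigma\to0$. The ratio of the two ends of (8) therefore tends to one.

In contrast, (2) gives $H(C)-I_{\rm ub}\le(\Pi-1)e^{-d^2/(2\sigma^2)}$ for every $\phi$. Its exponent is four times the true one.

## IV. Conclusion

We have found the exact optimum of both bounds of [1]: among all functions of the KL matrix for the upper bound, and among all monotone functions of the Chernoff matrix for the lower bound. The price is a convex optimization in place of a closed form. A further improvement must use additional inputs, restrict the family of components, or give up monotonicity of the lower bound. In the last case, computing the optimum is NP-hard already for two classes.

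## Appendix A: The computation of $L$ and $U$

**The lower bound.** For $K\ge3$, let $\mathcal B_K$ be the set of nonzero vectors with entries in $\{0,1/K,\dots,1\}$, sum at most one, and at most one nonzero entry per class. There are at most $(N(K+1))^\Pi$ of them. Let $W_K$ be the value of the linear program

$$\max_{\gamma\ge0}\sum_{b\in\mathcal B_K}\gamma_b\,\eta(b)\quad\text{subject to}\quad\sum_b\gamma_bb_i\le w_i,\qquad\sum_b\gamma_bf_{ij}(b_i,b_j)\le g_{ij}.$$

A feasible $\gamma$ defines a model once the unused mass of each component is placed on a symbol of its own. Hence $W_K\le H(C)-L(g)$.

Conversely, round each vector $b^x$ of Section II-C down to a grid vector $b'$, and discard it if $b'=0$. This preserves feasibility. The function $\xi(u)=-u\ln u$ is subadditive, increases on $[0,1/e]$, and satisfies $\xi(u)\le1-u$. Therefore

$$\eta(b^x)-\eta(b')\le\sum_i\xi(b_i^x-b_i')+\xi(|b'|)\le\frac{\Pi(1+\ln K)}K.$$

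So $W_K$ is within this amount of $H(C)-L(g)$. The program has nonnegative coefficients, and a small relative error in them causes a comparably small relative error in its value. They may thus be replaced by rational approximations. This gives an efficient algorithm for fixed $\Pi$.

**The upper bound.** Take $K=\lceil2\Pi/\varepsilon\rceil$. The program (6) has $N\binom{K+\Pi-2}{\Pi-1}$ variables. This count is linear in $N$, whereas (2) has $\Pi\prod_c|\{c\}|$ parameters.

Identify $y_i$ with $y_j$ whenever $D_{ij}=0$, and drop the constraints with $D_{ij}=\infty$. Let $D_{\min}$ be the least remaining limit, and put $\rho=\min(1/2,D_{\min}/4)$. A model whose probabilities all lie within $\rho/|\mathcal K|$ of $1/|\mathcal K|$ has divergences at most $\ln\frac{1+\rho}{1-\rho}\le4\rho$, so it is feasible. The feasible set thus contains a known ball in its affine hull.

If all divergences of $y$ are at most $(1+\delta)D_{ij}$, then mixing $y$ with the uniform model, with weight $\delta/(1+\delta)$ on the latter, makes it feasible. Evaluating divergences to finite precision therefore gives a weak membership oracle. A linear function can be optimized in polynomial time over a bounded convex body given by such an oracle and a known inner ball [19, Sec. 4.3]. This proves Theorem 3(a).

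**Many classes.** Arrange the classes as the leaves of a binary tree of depth $\lceil\log_2\Pi\rceil$. For an internal node $S$ with children $S'$ and $S''$, let $E_S$ be the maximum of

$$\int\eta\Big(\sum_{c\in S'}q_c,\ \sum_{c\in S''}q_c\Big)$$

over models with $A(p)\le g$. After dividing the weights and limits by the weight of $S$, this is a two-class instance of Theorem 1. So $E=\sum_SE_S$ can be computed efficiently.

By the chain rule, $\eta(q)$ is the sum of these integrands over all internal nodes. Hence $H(C)-L(g)\le E$.

Nodes at the same depth involve disjoint sets of components. Place their extremal models on disjoint alphabets, and give every other component a symbol of its own. The resulting model satisfies $A(p)\le g$, and its conditional entropy is at least the sum of $E_S$ over that depth. Each such sum is therefore at most $H(C)-L(g)$. This proves Theorem 3(b). ∎

## Appendix B: On the hardness of the optimal bounds

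### A. A common construction

We reduce from 3-colorability of a graph $\Gamma$. We use a consistency graph as in [20] and the polynomial construction of limited independence [21]. Together they make all pair-wise statistics computable without knowing a coloring.

Add disjoint edges so that $n=|E(\Gamma)|+1$ is a perfect square and $n\ge4$. Let $\mathbb F$ be the smallest field of characteristic three with at least as many elements as $\Gamma$ has vertices. Put $\theta=|\mathbb F|^{-4}$, so that $1/\theta$ is polynomial in the size of $\Gamma$.

There are $n$ *blocks*. Each edge is a block with nine *states*, the ordered pairs of colors of its endpoints. The last block has two states, $z$ and $\bar z$. Put $\mu_v=1/9$ for edge states, $\mu_z=\theta$ and $\mu_{\bar z}=1-\theta$. Define symmetric numbers $\mu_{vv'}$ as follows.

- For states in the same block, $\mu_{vv'}=0$.
- For states of different edges, $\mu_{vv'}$ is the probability that a uniformly random coloring agrees with both.
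- For an edge state $v$, $\mu_{zv}=\theta/6$ if its two colors differ, and $\mu_{zv}=0$ otherwise. Also $\mu_{\bar zv}=1/9-\mu_{zv}$.

Then $\sum_v\mu_v=n$ and $\sum_{v'}\mu_{vv'}=(n-1)\mu_v$. Call $v$ and $v'$ *adjacent*, written $v\sim v'$, if $\mu_{vv'}>0$. Every clique has at most $n$ states.

**Lemma 2.** If $\Gamma$ is 3-colorable, there is a random $n$-clique $X$ with $\Pr(v\in X)=\mu_v$ and $\Pr(v,v'\in X)=\mu_{vv'}$ for $v\ne v'$. Otherwise, every clique containing $z$ has at most $n-1$ states.

*Proof.* Identify the vertices with distinct elements of $\mathbb F$. Fix a nonzero linear map $\tau:\mathbb F\to\mathbb F_3$ and a proper coloring $\chi$ with values in $\mathbb F_3$. Independently choose a uniform permutation $\sigma$ of the colors and a uniform polynomial $P$ over $\mathbb F$ of degree at most three.

Give vertex $u$ the color $\sigma(\chi(u))+\tau(P(u))$. Let $X$ contain the resulting edge states, together with $z$ if $P=0$ and $\bar z$ otherwise. Any four vertex colors are independent and uniform. The event $P=0$ has probability $\theta$, and given this event each edge is uniform on its six proper states. These facts give the stated probabilities.

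Conversely, an $n$-clique containing $z$ selects a proper state for every edge, consistently at shared endpoints. It therefore yields a proper coloring. ∎

In each reduction below, the two cases differ by an inverse polynomial amount. An efficient algorithm would thus decide 3-colorability.

### B. The lower bound with many classes

Make each state $v$ a class with a single component of weight $\mu_v/n$. Use Bhattacharyya overlaps with limits $g_{vv'}=\mu_{vv'}/n$.

If $\Gamma$ is colorable, let $p_v$ be the law of $X$ given $v\in X$. This model meets the limits. Its posterior is uniform on $X$, so $H(C|x)=\ln n$.

Otherwise, in every admissible model the posterior is almost surely supported on a clique. That clique contains $z$ with probability at least $\Pr(C=z)=\theta/n$. Hence

$$H(C|x)\le\ln n-\frac\theta n\ln\frac n{n-1}\le\ln n-\frac\theta{n^2}.$$

### C. The upper bound with many classes

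The classes are again the states. For each ordered adjacent pair, take a component $p_{vv'}$ in class $v$ with weight $W(v,v')=\mu_{vv'}/(n(n-1))$. Add an auxiliary component $p_v$ to class $v$, for now with weight zero. Impose

$$\mathrm{KL}(p_{vv'}\|p_{v'v})\le0,\qquad\mathrm{KL}(p_{vv'}\|p_v)\le\ln\frac{\mu_v}{\mu_{vv'}},$$

and set all other limits to infinity. Write $(V,V')$ for the random pair with law $W$, so that $C=V$.

If $\Gamma$ is colorable, let $p_{vv'}$ be the law of $X$ given $v,v'\in X$, and let $p_v$ be its law given $v\in X$. The constraints hold with equality, and $H(V|x)=\ln n$.

Suppose that $\Gamma$ is not colorable. We first show that every probability vector $u$ on the states satisfies

$$\sum_{(v,v'):\,v\sim v'}u_vu_{v'}+\frac{u_z}{n(n-1)}\le1-\frac1n.\tag{9}$$

Choose a maximizer of the left side with minimal support. The left side is affine under a transfer of mass between two nonadjacent states, so this support is a clique. On a clique of size $s$, the quadratic term is at most $1-1/s$. If $u_z=0$, use $s\le n$. If $u_z>0$, then $s\le n-1$, and the left side is at most $1-\frac1{n-1}+\frac1{n(n-1)}=1-\frac1n$. This proves (9).

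Now take any admissible model. Mutual information is at most the average divergence to any reference distribution, so

$$I(x;V'|V)\le\sum_{v,v'}W(v,v')\ln\frac{\mu_v}{\mu_{vv'}}=H(V'|V)-\ln(n-1).$$

Thus $H(V'|V,x)\ge\ln(n-1)$.

Since $p_{vv'}=p_{v'v}$, the conditional law of $(V,V')$ given $x$ is symmetric. Let $u=u(x)$ be its common marginal. This law is supported on adjacent pairs, so by (9) its divergence from $u\otimes u$ is at least

$$-\ln\sum_{(v,v'):\,v\sim v'}u_vu_{v'}\ge\ln\frac n{n-1}+\frac{u_z}{(n-1)^2}.$$

Averaging over $x$ and using $\mathbb Eu_z=\theta/n$, we obtain

$$H(V|x)=H(V'|x)=H(V'|V,x)+I(V;V'|x)\ge\ln n+\frac\theta{n^3}.$$

It remains to make the weights positive and the limits rational. Give $p_v$ weight $\rho\mu_v/n$, and multiply the other weights by $1-\rho$. Conditioning on whether the component is auxiliary shows that $H(C|x)$ changes by at most $\rho\ln\Pi+\eta(\rho,1-\rho)$ in every model. Round the logarithmic limits up by at most $\rho$, which weakens the last estimate by at most $\rho$. A sufficiently small inverse polynomial $\rho$ preserves half of the gap.

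### D. Exact overlaps with two classes

Class 1 has one component for each state. Class 2 has a single component, indexed by $0$. Define a symmetric matrix by

$$G_{vv}=(n-1)\mu_v,\qquad G_{vv'}=\mu_{vv'}\ \ (v\ne v'),\qquad G_{00}=n(n-1),\qquad G_{0v}=(n+\sqrt n-2)\mu_v.$$

Put $w_i=G_{ii}/(2n(n-1))$ and $g_{ij}=G_{ij}/(2n(n-1))$. The classes are equally likely. Setting $a_i=\sqrt{G_{ii}p_i}$ identifies models whose Bhattacharyya overlaps equal $g$ with nonnegative functions satisfying $\int a_ia_j=G_{ij}$. In the constructions below, unspecified values are zero.

Such functions always exist. For each unordered adjacent pair, take a point of measure $\mu_{vv'}$ at which $a_v=a_{v'}=1$ and $a_0=\kappa$, where $\kappa=\frac{\sqrt n+2}{\sqrt n+1}<\sqrt2$. This matches every entry except $G_{00}$, to which it contributes $\kappa^2n(n-1)/2<G_{00}$. One more point supplies the remainder.

If $\Gamma$ is colorable, use the probability space of $X$, with $a_v=\mathbf 1[v\in X]$ and $a_0=\sqrt n$. For each $v$, add a point of measure $(n-2)\mu_v$ at which $a_v=a_0=1$. This realizes $G$, and $a_0^2=\sum_va_v^2$ everywhere. The class distributions coincide, so $I(x;C)=0$.

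Suppose that $\Gamma$ is not colorable, and take any realization. Put $S=\sum_va_v$ and $R=(\sum_va_v^2)^{1/2}$. Almost everywhere, the states with $a_v>0$ form a clique. Hence $R\le S\le\sqrt nR$, and $S\le\sqrt{n-1}\,R$ wherever $a_z>0$.

The function $\Psi=(S-R)(\sqrt nR-S)$ is therefore nonnegative. Where $a_z>0$, its factors satisfy

$$S-R=\frac{S^2-R^2}{S+R}\ge\frac{a_z(S-a_z)}{\sqrt nR},\qquad\sqrt nR-S\ge\frac R{2\sqrt n}.$$

Since $\int a_z(S-a_z)=(n-1)\theta$, it follows that $\int\Psi\ge(n-1)\theta/(2n)\ge\theta/4$.

The entries of $G$ give

$$\int S^2=2n(n-1),\qquad\int R^2=n(n-1),\qquad(1+\sqrt n)\int Sa_0=n(n-1)(2+\sqrt n).$$

Expanding $\Psi$ and substituting these values yields $\int\Psi=(1+\sqrt n)\int S(R-a_0)$.

Let $\mathsf h$ be the $L^2$ distance between the square roots of the two class densities, so that $\int(R-a_0)^2=n(n-1)\mathsf h^2$. The Cauchy–Schwarz inequality gives $\theta/4\le2\sqrt2\,n^{5/2}\,\mathsf h$. By (3),

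$$I(x;C)\ge\frac{\ln2}2\,\mathsf h^2\ge\frac{\theta^2}{400\,n^5}.$$

This completes the proof of Theorem 3(c). ∎
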